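# Learning distinct features helps, slowly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laakom, Raitoharju, Iosifidis and Gabbouj bound the estimation error of a two-layer network by a quantity that decreases with the diversity of its hidden features. We ask how much of the dependence on the input dimension $D$ diversity can remove, and we answer this for wide ReLU networks. If the diversity is within $\varepsilon$ of its largest possible value, the best constant in a bound of the form $A/\sqrt N$ has order $1+\sqrt{D\log k}/k^{3/4}$, where $k=2+\log(1/\varepsilon)/\log D$. This holds for the Rademacher complexity and for the minimax least squares estimation error. Diversity can therefore remove the dimension entirely, but a polynomially small $\varepsilon$ gains only a constant factor. We also treat small samples and bound the width that high diversity requires.

## 1 Introduction

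Consider a two-layer network on $\mathbb R^D$,
$$f(x)=\frac1M\sum_{m=1}^M v_m\phi_m(x),\qquad \phi_m(x)=\rho(w_m\cdot x),\qquad |v_m|\le1,\quad \|w_m\|\le 1 .$$
Laakom et al. [11] call its features distinct if, at every input,
$$\frac1{2M(M-1)}\sum_{i\ne j}\big(\phi_i(x)-\phi_j(x)\big)^2\ge d_{min}^2. \tag{1}$$
They prove a bound of order $N^{-1/2}$ on the estimation error from $N$ samples, with a constant that decreases in $d_{min}$.

A decreasing upper bound does not tell us the size of the benefit. Take $\rho(t)=\max(t,0)$ and $\|x\|=\sqrt D$, so that typical activations have order one. The bound of [11] then depends on diversity only through $\mathcal J=D-\frac{M-1}Md_{min}^2$. We will see that $\mathcal J>D-\frac12$, so even the most diverse layer improves that bound by a fraction $O(1/D)$.

There is room for a much larger effect. The usual Rademacher bound for these networks is $2\sqrt{D/N}$, while a frozen, uniformly spread hidden layer has complexity of order $1/\sqrt N$. We determine where condition (1) places a *trainable* layer between the two.

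**Our contributions:** Let $\varepsilon\in(0,1]$ be the permitted gap to the maximal diversity, and set
$$k=2+\frac{\log(1/\varepsilon)}{\log D},\qquad A(D,\varepsilon)=1+\frac{\sqrt{D\log k}}{k^{3/4}}. \tag{2}$$

- We bound the Rademacher complexity and the estimation error by $CA(D,\varepsilon)/\sqrt N$, for every width, sample size and input distribution. For wide layers, $A(D,\varepsilon)$ is optimal in both bounds up to a universal constant (Theorem 1).
- We show that at every sample size $N\ge D$, diversity reduces the complexity of wide layers by a factor of at most $O(k)$. We also find the exact order at $N=D$ (Theorem 2).
- We show that the diversity needed for a dimension-free bound requires $\exp(\Omega(D^{2/3}\log^{5/3}D))$ units (Theorem 3).

**Outline of the paper:** Section 2 fixes notation and collects tools. Section 3 proves the main theorem and relates it to earlier work. Section 4 contains the extensions, and Section 5 states what remains open.

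## 2 Preliminaries

Throughout, $D\ge3$. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. Inputs lie on $\mathcal S=\{x:\|x\|=\sqrt D\}$, and $\mathbb E_x$ is the uniform average over $\mathcal S$. We write $\tau$ for the uniform probability measure on the unit sphere, and take $g\sim N(0,1)$ and $Z\sim N(0,I_D)$.

**Definition 1.** For a class $\mathcal F$ of functions on $\mathcal S$, let
$$\mathcal R_N(\mathcal F)=\sup_{x_1,\dots,x_N}\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1N\sum_i\sigma_if(x_i),\qquad 
\mathcal E_N(\mathcal F)=\inf_{\hat f}\sup_{\mathcal Q}\Big[\mathbb EL(\hat f)-\inf_{f\in\mathcal F}L(f)\Big].$$
Here the $\sigma_i$ are independent uniform signs, $\mathcal Q$ ranges over distributions on $\mathcal S\times[-1,1]$, and $L(f)=\frac12\mathbb E_{\mathcal Q}(f(x)-y)^2$. The estimator $\hat f$ may be any function of $N$ independent samples from $\mathcal Q$.

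We use the following standard results.

**Lemma 1.**

(a) [2, 12] If $\psi$ is $\Lambda$-Lipschitz, $\psi(0)=0$ and $T\subset\mathbb R^N$, then $\mathbb E\sup_{t\in T}|\sum\sigma_i\psi(t_i)|\le2\Lambda\,\mathbb E\sup_{t\in T}|\sum\sigma_it_i|$. Moreover, $\mathcal E_N(\mathcal F)\le C\mathcal R_N(\mathcal F)$, by empirical risk minimization with predictions clipped to $[-1,1]$.

(b) [17, Section 8.3] For any $x_1,\dots,x_N\in\mathbb R^D$, we have $\mathbb E\sup_H|\sum\sigma_i1_H(x_i)|\le C\sqrt{DN}$, where $H$ ranges over affine half-spaces.

(c) (Donsker–Varadhan.) For probability measures $\nu,\nu_0$, we have $\int F\,d\nu\le \mathrm{KL}(\nu\|\nu_0)+\log\int e^F d\nu_0$.

(d) (Fano; see [16].) Suppose $r$ distributions have pairwise KL divergences at most $\kappa$. Any rule for identifying the true one from $N$ samples has worst-case error probability at least $1-(N\kappa+\log2)/\log r$.

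**Lemma 2.** If $N\ge N_0$, then $\sqrt N\,\mathcal R_N(\mathcal F)\ge\frac12\sqrt{N_0}\,\mathcal R_{N_0}(\mathcal F)$.

*Proof.* Repeat each of $N_0$ points $\ell=\lfloor N/N_0\rfloor$ times, and add arbitrary points to reach $N$. By Jensen's inequality, the extra points cannot decrease the expected supremum of the signed sum. The sum of the signs at a repeated point is symmetric and has mean absolute value at least $\sqrt{\ell/2}$, by Khintchine's inequality. Jensen's inequality over these absolute values gives $N\mathcal R_N\ge\sqrt{\ell/2}\,N_0\mathcal R_{N_0}$. Finally, $\ell\ge N/(2N_0)$. ∎

The Hermite polynomials satisfy $\mathbb E[He_i(w\cdot Z)He_j(w'\cdot Z)]=j!\,(w\cdot w')^j1_{i=j}$ for unit vectors $w,w'$. Put $\lambda_j=\mathbb E[\rho(g)He_j(g)]$ and $\alpha_j=\lambda_j^2/j!$. Integration by parts gives $\lambda_j=He_{j-2}(0)/\sqrt{2\pi}$ for $j\ge2$. Hence $\lambda_j=0$ for odd $j\ge3$, and
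$$|\lambda_j|\ge 1/\sqrt{2\pi},\qquad \alpha_j\asymp j^{-5/2}\qquad(j\ge2\text{ even}). \tag{3}$$
We also use the identity
$$|t|=\frac2\pi\int_0^\infty\frac{1-\cos st}{s^2}\,ds. \tag{4}$$

A *layer* is a probability measure $\mu$ on the unit ball. It has width $M$ if it is the empirical measure of $M$ weight vectors. Its mean activation and diversity are
$$a_\mu(x)=\int\rho(w\cdot x)\,d\mu,\qquad \Delta_\mu(x)=\int\rho(w\cdot x)^2d\mu-a_\mu(x)^2 .$$
The left side of (1) equals $\frac M{M-1}\Delta_\mu(x)$.

For $\mu=\tau$ both functions are constant on $\mathcal S$, with values
$$a_*=\frac{\sqrt D}{\sqrt{2\pi}\,\mathbb E\|Z\|},\qquad \Delta_*=\frac12-a_*^2 .$$
Since $D-1\le(\mathbb E\|Z\|)^2\le D$, we have $\frac1{2\pi}\le a_*^2\le\frac3{4\pi}$. Lemma 4 will show that $\Delta_*$ is the largest diversity that any layer can maintain on all of $\mathcal S$. We therefore write (1) as follows.

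**Assumption 1.** $\Delta_\mu(x)\ge\Delta_*-\varepsilon$ for every $x\in\mathcal S$.

Sampling produces finite layers with this property.

**Lemma 3.** Let $\mu_n$ be the empirical measure of $n\ge(400D/\varepsilon)^2$ independent draws from a layer $\mu$. With probability at least $0.8$,
$$\sup_{\mathcal S}|a_{\mu_n}-a_\mu|\le\frac{\varepsilon}{10\sqrt D}\qquad\text{and}\qquad\sup_{\mathcal S}|\Delta_{\mu_n}-\Delta_\mu|\le\frac\varepsilon2 .$$

*Proof.* Symmetrization and Lemma 1(a) bound the expectation of the first supremum by $4\sqrt{D/n}$. Both $\rho^2$ and $t\mapsto t^2$ are $2\sqrt D$-Lipschitz on $[-\sqrt D,\sqrt D]$, so the second has expectation at most $16D/\sqrt n$. Apply Markov's inequality. ∎

## 3 Distinct features help, slowly

The setup is as follows.

- The activation is the ReLU, without biases.
- A network on a layer $\mu$ is a function $f(x)=\int v(w)\rho(w\cdot x)\,d\mu(w)$ with $|v|\le1$.
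- The class $\mathcal F=\mathcal F_{M,\varepsilon}$ consists of all networks on all layers of width $M$ that satisfy Assumption 1. The value $M=\infty$ allows arbitrary layers. We assume that $\mathcal F$ is nonempty.
- The number $k$ is given by (2), so $\varepsilon=D^{2-k}$.

The proof has three steps. First we show that a diverse layer integrates polynomials of degree up to order $k$ almost as $\tau$ does. Next we split the ReLU into a polynomial, whose complexity is dimension-free, and a remainder of size $k^{-3/4}$. Finally we show that diverse layers retain enough freedom to exploit this remainder fully.

**Lemma 4.** Every layer satisfies
$$\Delta_*-\mathbb E_x\Delta_\mu(x)\ge\frac1{50}\int(1-\|w\|)\,d\mu+\mathbb E_x(a_\mu(x)-a_*)^2 .$$

*Proof.* We have $\mathbb E_x\rho(w\cdot x)=a_*\|w\|$ and $\mathbb E_x\rho(w\cdot x)^2=\|w\|^2/2$. Expanding the square gives
$$\Delta_*-\mathbb E_x\Delta_\mu=\int(1-\|w\|)\Big(\frac{1+\|w\|}2-2a_*^2\Big)d\mu+\mathbb E_x(a_\mu-a_*)^2 .$$
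The second factor in the integral is at least $\frac12-\frac3{2\pi}>\frac1{50}$. ∎

Let $\bar\mu$ be the law of $\pm w/\|w\|$, where $w\sim\mu$ and the sign is uniform and independent. For $w=0$, use any fixed direction. Put
$$K=\lfloor\min(k,D)/20\rfloor,$$
and let $K_0\ge50$ be a sufficiently large universal constant.

**Lemma 5.** Suppose $\mathbb E_x\Delta_\mu\ge\Delta_*-\varepsilon$ and $K\ge K_0$. Then $\nu=\bar\mu$ satisfies
$$\Big|\int P\,d\nu-\int P\,d\tau\Big|\le\frac12\int|P|\,d\tau\quad\text{for every polynomial $P$ of degree at most }2K. \tag{5}$$

*Proof.* Normalizing the weights increases $a_\mu$ pointwise. By Lemma 4, the average increase is $a_*\int(1-\|w\|)d\mu\le25\varepsilon$. The random sign then averages the values at $x$ and $-x$. Using Lemma 4 again, we get $\mathbb E_x|a_{\bar\mu}-a_*|\le26\sqrt\varepsilon$.

Let $Y$ be a homogeneous harmonic polynomial of degree $1\le j\le2K$, and let $\|Y\|_\infty$ be its maximum modulus on the unit sphere. Then $\int Yd\tau=0$, and $\int Yd\bar\mu=0$ if $j$ is odd. For a unit vector $w$, the mean value property gives
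$$\mathbb E\big[Y(Z)e^{s\,w\cdot Z-s^2/2}\big]=\mathbb EY(Z+sw)=s^jY(w).$$
Comparing powers of $s$ and expanding $\rho$ in Hermite polynomials yields $\mathbb E[Y(Z)\rho(w\cdot Z)]=\lambda_jY(w)$. Integrate this against $\bar\mu-\tau$ and use homogeneity:
$$\Big|\lambda_j\int Yd\bar\mu\Big|=\big|\mathbb E\,Y(Z)\big(a_{\bar\mu}(Z)-a_\tau(Z)\big)\big|\le\frac{\mathbb E\|Z\|^{j+1}}{\sqrt D}\,26\sqrt\varepsilon\,\|Y\|_\infty .$$
Since $\mathbb E\|Z\|^{j+1}\le(2D)^{(j+1)/2}$, (3) gives $|\int Yd\bar\mu|\le CD^j\sqrt\varepsilon\|Y\|_\infty$ for even $j$.

On the unit sphere, write $P=\sum_{j\le2K}Y_j$ in spherical harmonics. The reproducing kernel in degree $j$ is bounded by the dimension of that space, which is at most $D^j$. Thus $\|Y_j\|_\infty\le D^j\int|P|d\tau$. The left side of (5) is therefore at most $C\sqrt\varepsilon D^{4K}\int|P|d\tau$. Finally, $C\sqrt\varepsilon D^{4K}\le CD^{1-6K}\le\frac12$. ∎

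For the second step, we need one polynomial that approximates the ReLU for all such layers and all inputs.

**Lemma 6.** Let $K\ge K_0$. There is a polynomial $p$ of degree less than $K$ with the following property. Let $\nu$ be a probability measure on the unit sphere satisfying (5), let $x\in\mathcal S$, and let $T=w\cdot x+g/K$, where $w\sim\nu$ is independent of $g$. Then
$$\mathbb E|\rho(T)-p(T)|\le CK^{-1},\qquad\mathbb E(\rho(T)-p(T))^2\le CK^{-3/2}.$$

*Proof.* Let $T_0$ be the same variable for $\nu=\tau$. Under $\tau$, the variable $w\cdot x$ is symmetric, has density at most $C$, and has even moments at most those of $g$. Hence $T_0$ has density at most $C$, and $\mathbb ET_0^{2K}\le4^KK!$. Applying (5) to $P(w)=\mathbb E_g\,q(w\cdot x+g/K)$ gives
$$\mathbb Eq(T)\le2\,\mathbb E|q(T_0)|\qquad\text{for every polynomial $q$ of degree at most } 2K. \tag{6}$$

Set $\omega=\sqrt{K/50}\ge1$. Suppose $|\psi^{(K)}|\le\omega^K$ on $\mathbb R$, and let $\psi_K$ be the Taylor polynomial of $\psi$ at $0$ of degree $K-1$. By Taylor's theorem and (6),
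$$\mathbb E(\psi(T)-\psi_K(T))^2\le\frac{2(4\omega^2)^K}{K!}\le2\cdot4^{-K}. \tag{7}$$
The same holds for $T_0$.

Consider
$$b(t)=\int_0^1(1-s)^2\cos(st)\,ds=\frac{2(t-\sin t)}{t^3}\asymp\frac1{1+t^2}.$$
The function $b(\omega t)$ satisfies the derivative bound above. Passing to its Taylor polynomial by (7), applying (6), and passing back gives
$$\mathbb E\,b(\omega T)\le2\,\mathbb E\,b(\omega T_0)+C2^{-K}\le C/\omega. \tag{8}$$

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,\frac12]$ and equals $1$ on $[1,\infty)$. Let
$$r(t)=-\frac1\pi\int_0^\infty\chi(s)\frac{\cos st}{s^2}\,ds .$$
Two integrations by parts give $|r|\le Cb$. By (8), the variable $r(\omega T)/\omega$ has first absolute moment at most $C\omega^{-2}$ and second moment at most $C\omega^{-3}$.

By (4), the remaining part of the ReLU is
$$\psi(t):=\rho(t)-\frac{r(\omega t)}\omega=\frac t2+\frac1\pi\int_0^\infty\frac{1-(1-\chi(s/\omega))\cos st}{s^2}\,ds .$$
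Thus $|\psi^{(K)}|\le\frac1\pi\int_0^\omega s^{K-2}ds\le\omega^K$. Take $p=\psi_K$ and apply (7). ∎

**Lemma 7.** For all $M$ and $N$,
$$\mathcal R_N(\mathcal F)\le \frac{CA(D,\varepsilon)}{\sqrt N},\qquad\text{and also}\qquad \mathcal R_D(\mathcal F)\le C\Big(\frac1{\sqrt D}+\frac1k\Big).$$

*Proof.* Lemma 1(a) gives $\mathcal R_N\le2\sqrt{D/N}$. This proves both claims when $K<K_0$, because then $k$ or $D$ is bounded. Assume $K\ge K_0$ and fix a sample.

For a function $h$, write $S_h(w)=\sum_i\sigma_ih(w\cdot x_i)$ and $\tilde h(t)=\mathbb Eh(t+g/K)$. By homogeneity, every network on $\mu$ satisfies $\sum_i\sigma_if(x_i)\le2\int|S_\rho|d\bar\mu$. By Lemma 5, it suffices to bound $\mathbb E\sup_\nu\int|S_\rho|d\nu$, where $\nu$ ranges over the measures satisfying (5). Put $e=\rho-p$ and decompose
$$\rho=\tilde p+(\rho-\tilde\rho)+\tilde e .$$

*The polynomial.* The function $S_{\tilde p}^2$ is a polynomial of degree less than $2K$. By (5), Jensen's inequality, and Lemma 6 for $\tau$,
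$$\mathbb E\sup_\nu\int|S_{\tilde p}|d\nu\le\Big(2\,\mathbb E\int S_{\tilde p}^2\,d\tau\Big)^{1/2}\le\big(2N\,\mathbb Ep(T_0)^2\big)^{1/2}\le C\sqrt N .$$

*The smoothing error.* The function $\tilde\rho(t)-\rho(t)=\mathbb E\rho(g/K-|t|)$ is even, decreases in $|t|$, and takes values in $[0,1/K]$. It is therefore a mixture, of total mass at most $1/K$, of indicators of intervals. An indicator of a slab is a difference of two indicators of half-spaces. Lemma 1(b) gives
$$\mathbb E\sup_w|S_{\rho-\tilde\rho}(w)|\le C\sqrt{DN}/K .$$

*The remainder.* Let $\tilde\nu$ be the law of $w+Z/(K\sqrt D)$ with $w\sim\nu$. Then $\int|S_{\tilde e}|d\nu\le\int|S_e|d\tilde\nu$. For $\nu_0=N(0,I_D/D)$, convexity of the KL divergence and the formula for two Gaussians give
$$\mathrm{KL}(\tilde\nu\|\nu_0)\le D\log K+\frac D{2K^2}\le2D\log K .$$
Put $V(w)=\sum_ie(w\cdot x_i)^2$. Lemma 6 gives $\int Vd\tilde\nu\le CNK^{-3/2}$. By Lemma 1(c), for every $\theta>0$,
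$$\theta\int|S_e|d\tilde\nu\le C\theta^2NK^{-3/2}+2D\log K+\log\int \exp\big(\theta|S_e|-\theta^2V/2\big)\,d\nu_0 .$$
The last term does not depend on $\nu$. Its expectation is at most $\log2$, by Jensen's inequality and $\cosh t\le \exp(t^2/2)$. Optimizing $\theta$ gives
$$\mathbb E\sup_\nu\int|S_{\tilde e}|d\nu\le C\sqrt{ND\log K}\,K^{-3/4}.$$

Altogether, $\sqrt N\,\mathcal R_N\le C(1+\sqrt{D\log K}\,K^{-3/4})$. If $k\le D$, then $K\asymp k$. If $k>D$, the right side is bounded. This proves the first claim.

Alternatively, the smoothing error and the remainder each contribute at most $CN/K$, by $|\rho-\tilde\rho|\le1/K$ and the first estimate of Lemma 6. Hence $\mathcal R_N\le C(N^{-1/2}+K^{-1})$, which gives the second claim. ∎

For the third step, let $n=\lceil(400D/\varepsilon)^2\rceil$. For a tuple of unit vectors $W=(w_1,\dots,w_n)$, write
$$f_W(x)=\frac1n\sum_m\rho(w_m\cdot x).$$
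Call $W$ *admissible* if it satisfies the conclusions of Lemma 3 with $\mu=\tau$.

If $W$ is admissible and $M\ge2n$, then $\pm f_W/3\in\mathcal F$. For finite $M$, write $M=\ell n+n'$ with $n\le n'<2n$. Take $\ell$ copies of $W$, and add $n'$ units supplied by Lemma 3, with output weight zero. The variance of a mixture is at least the average of the variances, so Assumption 1 holds. The copies of $W$ make up at least a third of the layer.

In the next lemma, $\|\cdot\|_2$ is the $L^2$ norm for standard Gaussian inputs. On positively homogeneous functions of degree one, it equals the $L^2$ norm for uniform inputs on $\mathcal S$.

**Lemma 8.** Let $D$ exceed a universal constant, let $k\le D^{0.7}$, and put $\delta^2=k^{-3/2}/n$. There is a set of at least $k^{nD/20}$ admissible tuples whose distinct members satisfy
$$c\delta\le\|f_W-f_{W'}\|_2\le C\delta .$$

*Proof.* Note that $2D^k\le n\le D^{2k}$. We find a set of tuples with small diameter and fairly large $\tau^n$-measure, and then show that small balls have much smaller measure.

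*A set of small diameter.* Draw $W\sim\tau^n$, and put $\theta=D^{-0.1}$. Since $\tau\{u:|w\cdot u|>\theta\}\le2\exp(-D\theta^2/2)$, a union bound shows that with probability at least $0.9$,
$$|w_m\cdot w_{m'}|\le\theta\qquad\text{for all }m\ne m'. \tag{9}$$

Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $k$. Its rank is at most $2D^k\le n$. Since $\mathbb Ef_W=a_\tau$, independence and (3) give
$$\mathbb E\|\Pi(f_W-a_\tau)\|_2^2\le\frac1{2n},\qquad \mathbb E\|(I-\Pi)(f_W-a_\tau)\|_2^2\le\frac1n\sum_{j>k}\alpha_j\le C\delta^2 .$$
With probability at least $\frac12$, therefore, $W$ is admissible, satisfies (9), and has both squared norms at most ten times these bounds.

A ball of radius $\sqrt{5/n}$ in the range of $\Pi$ is covered by $(6k)^n$ balls of radius $\delta$. Choosing the most likely of these gives a set $\mathcal G$ of admissible tuples satisfying (9), with
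$$\tau^n(\mathcal G)\ge\tfrac12(6k)^{-n},\qquad \|f_W-f_{W'}\|_2\le C\delta\quad(W,W'\in\mathcal G).$$

*Small balls.* Fix $W\in\mathcal G$ and an even integer $J\in[100k,101k]$. For a unit vector $u$, arrange the numbers $|w_m\cdot u|$ as $q_1\ge q_2\ge\dots\ge q_n$. By (9), the Gram matrix of any $s$ of the $w_m$ has norm at most $1+s\theta$. Therefore
$$q_s^2\le \frac1s+\theta\le\max\Big\{\frac3{2s},\,3\theta\Big\}.$$
For large $D$ we have $3\theta\le D^{-0.09}$, so
$$\sum_m(w_m\cdot u)^J\le q_1^J+\sum_{s\ge2}\Big(\frac3{2s}\Big)^{100}+n(3\theta)^{J/2}\le q_1^J+\frac18. \tag{10}$$

Let $B=\{u:q_1^J>\frac12\}$. Suppose that at most $n/4$ entries of a tuple $W'$ lie in $B$. Then (10) gives $\sum_{m,m'}(w_m\cdot w'_{m'})^j\le3n/4$ for every even $j\ge J$. The Hermite expansion reads
$$\|f_W-f_{W'}\|_2^2=\sum_j\frac{\alpha_j}{n^2}\sum_{m,m'}\Big[(w_m\cdot w_{m'})^j+(w'_m\cdot w'_{m'})^j-2(w_m\cdot w'_{m'})^j\Big].$$
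Each inner sum equals $\|\sum_m w_m^{\otimes j}-\sum_m (w'_m)^{\otimes j}\|^2$ and is nonnegative. For even $j\ge J$, it is at least $2n-3n/2$. By (3), $\|f_W-f_{W'}\|_2\ge c\delta$.

For $u\sim\tau$, the variable $1-(w\cdot u)^2$ has law $\mathrm{Beta}(\frac{D-1}2,\frac12)$. Rescaling the beta integral shows that it is below $s$ with probability at most $s^{(D-1)/2}$. Since $1-2^{-2/J}\le2/J$,
$$\tau(B)\le n(2/J)^{(D-1)/2}\le D^{2k}(50k)^{-(D-1)/2}\le k^{-D/3}/16 .$$
Consequently,
$$\tau^n\{W':\|f_W-f_{W'}\|_2<c\delta\}\le2^n\tau(B)^{n/4}\le k^{-nD/12}.$$

The balls around a maximal $c\delta$-separated subset of $\mathcal G$ cover $\mathcal G$. That subset therefore has at least $\frac12(6k)^{-n}k^{nD/12}\ge k^{nD/20}$ elements. ∎

We can now prove the main result.

**Theorem 1.** Let $D\ge3$ and $0<\varepsilon\le1$, and let $A(D,\varepsilon)$ be given by (2).

(a) For all $M$ and $N$, both $\mathcal R_N(\mathcal F_{M,\varepsilon})$ and $\mathcal E_N(\mathcal F_{M,\varepsilon})$ are at most $CA(D,\varepsilon)/\sqrt N$.

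(b) If $M\ge(600D/\varepsilon)^2$, then
$$\mathcal R_N(\mathcal F_{M,\varepsilon})\asymp\frac{A(D,\varepsilon)}{\sqrt N}\quad\text{for all }N\ge C(D/\varepsilon)^5,$$
and
$$\sup_{N\ge1}\sqrt N\,\mathcal E_N(\mathcal F_{M,\varepsilon})\asymp A(D,\varepsilon).$$

*Proof.* Part (a) follows from Lemmas 7 and 1(a). For (b), note that $M\ge2n$, and that $0.1\le f_W/3\le0.2$ on $\mathcal S$ for every admissible $W$.

First fix an admissible $W$ and a single input $x_0$. Let $y\in\{\pm1\}$ have mean $f_W(x_0)/3$ or $-f_W(x_0)/3$. With one observation, any test between these two cases has worst-case error probability at least $0.4$. Hence $\mathcal E_1\ge c$. Lemmas 1(a) and 2 then give
$$\mathcal R_N\ge c/\sqrt N\qquad\text{for all }N. \tag{11}$$
This proves (b) when $D$ is bounded or $k>D^{0.7}$, since $A(D,\varepsilon)\le C$ in those cases.

Otherwise, take the tuples of Lemma 8. For each $W$, let $x$ be uniform on $\mathcal S$, and let $y\in\{\pm1\}$ have conditional mean $f_W(x)/3$. The excess risk of $\hat f$ is then $\frac12\mathbb E_x(\hat f-f_W/3)^2$.

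Two sign variables with means $s,s'$ have KL divergence at most $(s-s')^2/(1-s'^2)$. Our distributions therefore have pairwise divergence at most $C\delta^2$. Set
$$N_0=\lfloor c_1\,nD\log k/\delta^2\rfloor$$
with a small universal $c_1$. By Lemma 1(d), every rule for identifying $W$ from $N_0$ samples has worst-case error probability at least $\frac12$. Applying this to the rule that rounds $\hat f$ to the nearest $f_W/3$ gives $\mathcal E_{N_0}\ge c\delta^2$. Thus
$$\sqrt{N_0}\,\mathcal E_{N_0}\ge c\,\delta\sqrt{nD\log k}=c\sqrt{D\log k}\,k^{-3/4}.$$

Lemmas 1(a) and 2 transfer this bound to $\sqrt N\,\mathcal R_N$ for all $N\ge N_0$. Since $k\le2+\log(1/\varepsilon)$, we have $N_0\le n^2Dk^{3/2}\log k\le C(D/\varepsilon)^5$. Together with (11) and $\mathcal E_1\ge c$, this completes the proof. ∎

As $D\to\infty$, Theorem 1 gives the following regimes.

| Gap to maximal diversity | Optimal constant $A$ |
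|---|---|
| No constraint ($\varepsilon=1$) | $\Theta(\sqrt D)$ |
| $\varepsilon=D^{-s}$, with $s$ fixed | $\Theta_s(\sqrt D)$ |
| $\varepsilon=\exp(-D^\beta)$, with $0<\beta<2/3$ | $D^{1/2-3\beta/4+o(1)}$ |
| $\log(1/\varepsilon)=\Omega(D^{2/3}\log^{5/3}D)$ | $\Theta(1)$ |

The condition in the last row is also necessary for $A(D,\varepsilon)$ to stay bounded.

### Connection to prior studies

Condition (1) and the study of its effect on generalization are due to Laakom et al. [11]. Earlier, Xie, Deng and Xing [19] gave upper bounds under angular diversity of the weights, and Xie, Liang and Song [18] used the discrepancy of the weights to study critical points. We know of no earlier determination of the dimension dependence under (1). Recent complexity bounds use other activation statistics, such as sparsity [13] and activation mass [15].

The two ends of our scale correspond to the variation-norm and kernel classes studied by Bach [1]. Intermediate classes have been defined by a KL divergence from a reference law [4], or by an $L^p$ norm of a density with respect to it [5]. Those bounds require absolute continuity. Finite layers are singular with respect to $\tau$, and Assumption 1 restricts only a variance of their activations.

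Several ideas in the proofs come from elsewhere.

- Lemma 5 uses the classical inversion of the cosine transform in spherical harmonics [3, 8], with the dimension tracked explicitly.
- The change of measure in Lemma 7 follows Meir and Zhang [14] and Chen et al. [4].
- Klusowski and Barron [9] separate sums of ridge functions through high-degree Hermite polynomials and then apply Fano's inequality. Lemma 8 carries this out for the ReLU, inside the diversity constraint, and with the exact dependence on $k$.
- In Section 4, the moment-matching perturbation of a Gaussian is in the spirit of [7], and the dimension count is the one used for spherical designs [6].

## 4 Extensions

### 4.1 Small samples

The Rademacher lower bound in Theorem 1 needs $N$ to be polynomially large in $1/\varepsilon$. A different construction shows that the gain is at most logarithmic in $1/\varepsilon$ from $N=D$ onward.

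**Theorem 2.** If $M\ge(600D/\varepsilon)^2$ and $N\ge D$, then
$$\mathcal R_N(\mathcal F_{M,\varepsilon})\ge\frac c{\sqrt N}\Big(1+\frac{\sqrt D}k\Big).$$
At $N=D$, this is sharp up to a universal constant.

*Proof.* Sharpness follows from Lemma 7. By (11) and Lemma 2, it suffices to prove $\mathcal R_D\ge c/k$ when $D$ is large and $k\le\sqrt D$. Put $\ell=\lceil9k\rceil$ and $J=2\ell+2$.

*A perturbed Gaussian.* Let $\varphi_j$ be the orthonormal Hermite functions on $\mathbb R$. Mehler's formula [10] states that
$$\sum_jz^j\varphi_j(t)^2=\frac{\exp\big(-t^2(1-z)/(1+z)\big)}{\sqrt{\pi(1-z^2)}}\qquad(0\le z<1).$$
Taking $z=1-1/J$ gives $\sum_{j\le2J}\varphi_j(t)^2\le C\sqrt J$. Also, $\varphi_j(0)^2\asymp j^{-1/2}$ for even $j\ge2$, and $\varphi_j(0)=0$ for odd $j$. For a small universal $c_0$, the even function
$$h(t)=c_0J^{-1/2}\sum_{J\le j\le2J}\varphi_j(0)\varphi_j(t)$$
therefore satisfies $|h|\le\frac12$ and $h(0)\ge c$.

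Let $\gamma$ be the standard normal density. For even $j$, the function $\varphi_j\gamma$ is a positive multiple of the $j$-th derivative of $\exp(-t^2)$, and $\varphi_j(0)$ has sign $(-1)^{j/2}$. The Fourier transform of $h\gamma$ thus has the form
$$F(s)=\sum_{J\le j\le2J,\ j\text{ even}}b_js^je^{-s^2/4},\qquad b_j\ge0 .$$

Let $\xi$ have density $(1+h)\gamma$. Its moments of order less than $J$ are those of $g$, and its characteristic function is at least $e^{-s^2/2}$. By (4) and the identity $\int s^je^{-s^2/4}ds=2(j-1)\int s^{j-2}e^{-s^2/4}ds$,
$$\mathbb E|g|-\mathbb E|\xi|=\frac1\pi\int_{\mathbb R}\frac{F(s)}{s^2}ds\ge\frac1{4\pi J}\int_{\mathbb R}F=\frac{h(0)\gamma(0)}{2J}\ge\frac ck. \tag{12}$$

*A family of layers.* For $I\subset\{1,\dots,D\}$, let $U$ have independent coordinates, distributed as $\xi$ on $I$ and as $g$ elsewhere. Define a layer on the unit sphere by
$$\int\psi\,d\mu_I=\frac{\mathbb E\big[\|U\|\,\psi(U/\|U\|)\big]}{\mathbb E\|U\|}.$$
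We claim that, for each $j$,
$$\Big|\mathbb E\frac{U_j^2}{\|U\|}-\mathbb E\frac{Z_j^2}{\|Z\|}\Big|\le\varepsilon D^{-5}. \tag{13}$$

Let $s>0$ and $i\in\{0,2\}$. Expand $e^{-st^2}$ through order $\ell-1$ in $s$. Moment matching and $|h|\le\frac12$ give
$$\big|\mathbb E\xi^ie^{-s\xi^2}-\mathbb Eg^ie^{-sg^2}\big|\le s^\ell\,\mathbb Eg^{2\ell+2}/\ell!\le(3s)^\ell .$$
With $G=\mathbb Ee^{-sg^2}=(1+2s)^{-1/2}$, the bound on $h$ also gives
$$\mathbb Ee^{-s\xi^2}\le\min\{\tfrac32G,\tfrac12(1+G)\}\le(1+s/3)^{-1/2}.$$
For the last inequality, use the first term when $s\ge1$ and the second when $s\le1$. Replacing the coordinates one at a time yields
$$\big|\mathbb EU_j^2e^{-s\|U\|^2}-\mathbb EZ_j^2e^{-s\|Z\|^2}\big|\le D(3s)^\ell(1+s/3)^{-(D-2)/2}.$$
Now use $1/\|u\|=\pi^{-1/2}\int_0^\infty s^{-1/2}e^{-s\|u\|^2}ds$. Writing $\mathrm B$ for the beta function and using $\ell\le10\sqrt D$, we bound the left side of (13) by
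$$D\,9^\ell\,\mathrm B\big(\ell+\tfrac12,\tfrac{D-3}2-\ell\big)\le D(36\ell/D)^\ell\le D^{1-3k}\le\varepsilon D^{-5}.$$
This proves the claim.

Summing (13) over $j$ gives $|\mathbb E\|U\|-\mathbb E\|Z\||\le\varepsilon D^{-4}$. The layer $\mu_I$ is invariant under changes of coordinate signs. Hence, for $x\in\mathcal S$,
$$\int\rho(w\cdot x)^2d\mu_I=\frac{\sum_jx_j^2\,\mathbb E[U_j^2/\|U\|]}{2\,\mathbb E\|U\|}=\frac12+O(\varepsilon D^{-4}).$$
The characteristic function of $U\cdot x$ dominates that of $Z\cdot x$. By (4), $\mathbb E|U\cdot x|\le\mathbb E|Z\cdot x|$, so
$$0\le a_{\mu_I}(x)=\frac{\mathbb E|U\cdot x|}{2\,\mathbb E\|U\|}\le a_*+O(\varepsilon D^{-4}).$$
It follows that $\Delta_{\mu_I}\ge\Delta_*-\varepsilon/2$ on $\mathcal S$.

*Fitting signs.* Sample $M$ units from $\mu_I$ by Lemma 3, or keep $\mu_I$ if $M=\infty$. Give every unit output weight $1$. We obtain $f_I\in\mathcal F$ whose values on the coordinate axes satisfy
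$$\big|f_I(\sqrt D\,e_j)-a_*+\zeta1_{j\in I}\big|\le\frac\varepsilon{\sqrt D},\qquad \zeta=\frac{\sqrt D\,(\mathbb E|g|-\mathbb E|\xi|)}{2\,\mathbb E\|Z\|}.$$
By (12), $\zeta\ge c/k$. Use the sample $\sqrt D\,e_1,\dots,\sqrt D\,e_D$ and choose $I=\{j:\sigma_j=-1\}$. This gives $\mathcal R_D\ge\zeta/2-\varepsilon/\sqrt D$. Since $\varepsilon\le2/k$, the right side is at least $c/k$ for large $D$. ∎

For $k=\sqrt D$, Theorem 2 gives $\sqrt D\,\mathcal R_D\asymp1$, while $A(D,\varepsilon)\to\infty$. Some lower restriction on $N$ in Theorem 1(b) is therefore necessary.

### 4.2 The width of a diverse layer

**Theorem 3.** If a layer of width $M$ satisfies Assumption 1 and $K=\lfloor\min(k,D)/20\rfloor\ge K_0$, then
$$M\ge\binom{D+K-1}{K}\ge(D/K)^K .$$

*Proof.* The binomial coefficient is the dimension of the space of homogeneous polynomials of degree $K$. If $M$ were smaller, some nonzero $P$ in this space would vanish on the support of $\bar\mu$. Then $P^2$ would violate (5). ∎

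In particular, a layer whose diversity lies in the dimension-free range has $\log M=\Omega(D^{2/3}\log^{5/3}D)$. By Lemma 3, this order of $\log M$ also suffices to reach that range.

### 4.3 Average diversity and other losses

The upper bounds and Theorem 3 use only $\mathbb E_x\Delta_\mu(x)\ge\Delta_*-\varepsilon$. The layers in the lower bounds are diverse at every input. All three theorems therefore remain true when Assumption 1 is replaced by this average condition.

By contraction, empirical risk minimization over $\mathcal F_{M,\varepsilon}$ also has expected estimation error at most $CA(D,\varepsilon)/\sqrt N$ for every $1$-Lipschitz loss. This covers the hinge and logistic losses treated in [11].

## 5 Discussion and open problems

For ReLU networks, distinct features can help far more than the bound of [11] shows: they can remove the whole factor $\sqrt D$. The benefit comes slowly, however. Each further factor of $D$ in the precision of the diversity constraint controls only a bounded number of additional polynomial degrees, and the layer remains free to fit noise in the higher ones. These are worst-case statements about the hypothesis class. They leave room for diversity to help a particular algorithm on particular data.

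We have not determined the Rademacher complexity at every sample size. Between $N=D$ and $N=C(D/\varepsilon)^5$, our bounds differ by a factor of at most $Ck^{1/4}\sqrt{\log k}$.

**Open Problem 1.** For wide layers and all $N\ge D$, is it true that
$$\mathcal R_N(\mathcal F_{M,\varepsilon})\asymp \frac1{\sqrt N}+\min\Big\{\frac1k,\ \frac{\sqrt{D\log k}}{k^{3/4}\sqrt N}\Big\}\,?$$

The proof of Lemma 7 gives the upper bound.

Our lower bounds also need enough units for a random layer to be diverse. A layer that is optimal for its own width may be much more rigid.

**Open Problem 2.** What is the smallest $\varepsilon$ attainable at width $M$ in high dimension, and what is the complexity of the class near that value?
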